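\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\title{Weighted Laplacian and the Limits of Graph Coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{quote}
In this paper, we determine how far a graph can be coarsened before its relaxed weighted cut changes by more than a constant factor. Xu, Fang and Li showed that the weighted cut on a coarsened graph equals the normalized cut on the original graph, so $k$ suitable supernodes preserve the optimal $k$-way cut. Their algorithm, however, solves the relaxed problem, whose value is the sum of the $k$ smallest eigenvalues of the weighted Laplacian. Fix a non-integer $\alpha>1$ and consider graphs for which this sum is at least $\delta\in(0,1]$. We prove that
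\[
(k/\delta)^{\Theta(k^{1/\lfloor\alpha\rfloor})}
\]
supernodes are necessary in the worst case, and always sufficient, to preserve the sum within a factor $\alpha$. Hence no constant factor is attainable with polynomially many supernodes, and the power of $k$ in the exponent drops exactly when $\alpha$ passes an integer. The lower bound comes from an inequality for the low-degree Hermite weight of maps with few values. The upper bound is attained by a randomized algorithm based on tensor products of random projections of the spectral embedding.
\end{quote}
\end{abstract}

\section{Introduction}

In multilevel graph partitioning, a large graph is first coarsened by merging vertices into supernodes, and the clustering is then computed on the small graph. A supernode must record the volume it represents, so the coarsened graph carries weights on both vertices and edges. Xu, Fang and Li \cite{xfl} studied such \textit{doubly-weighted} graphs through their weighted Laplacian. They proved that the weighted cut of a partition of the coarsened graph equals the normalized cut of the corresponding partition of the original graph. On this basis they proposed to cluster the coarsened graph with the first $k$ eigenvectors of its weighted Laplacian.

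For the discrete problem, this equivalence puts no limit on coarsening. If the $k$ clusters of an optimal partition are taken as supernodes, the optimum is unchanged. The eigenvectors, however, solve the \textit{relaxed} problem, whose value is the sum $\Lambda_k$ of the $k$ smallest eigenvalues. Coarsening can only increase this value. For eigenvalue-based guarantees of spectral clustering to pass to the multilevel method, one would like to extend the equivalence to the relaxed problem, at least up to a constant factor and for the best choice of supernodes.

We determine how many supernodes such an extension requires. Let $N_k(\alpha,\delta)$ be the number needed, in the worst case over graphs with $\Lambda_k\ge\delta$, to keep $\Lambda_k$ within a factor $\alpha$. Up to constants depending only on $\alpha$, the answer for $k\ge2$ and $0<\delta\le1$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
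\begin{tabular}{|l|c|c|c|c|}\hline
factor & $1<\alpha<2$ & $2<\alpha<3$ & $\cdots$ & $\ell<\alpha<\ell+1$\\\hline
$\log N_k(\alpha,\delta)$ & $k\log(k/\delta)$ & $k^{1/2}\log(k/\delta)$ & $\cdots$ & $k^{1/\ell}\log(k/\delta)$\\\hline
\end{tabular}
\end{center}

The integers have a simple explanation in Gaussian space. A coarsening that records only $q$ coordinates still supports about $q^\ell/\ell!$ orthogonal polynomials of degree $\ell$. Each has about $\ell$ times the energy of a linear function. Thus $q\approx k^{1/\ell}$ coordinates give $k$ orthogonal functions at the price of a factor $\ell$. We show that no partition of Gaussian space does substantially better, and that every graph does as well. Our contributions are the following.
\begin{enumerate}
\item We construct graphs on which every coarsening with factor $\alpha<\ell+1$ has $(k/\delta)^{\Omega(k^{1/\ell})}$ supernodes. The bound holds for all partitions, whatever algorithm or number of levels produces them. In particular, it applies to any coarsening that preserves each of the first $k$ eigenvalues within a factor $\alpha$.
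\item To prove this, we show that an isotropic map from Gaussian space to $\R^k$ with few values and low energy has little Hermite weight in low degrees. The bound remains useful when the number of values grows polynomially in the inverse noise rate.
\item We give a matching coarsening of every graph for every $\alpha>\ell$. Its size does not depend on the number of vertices or on the range of the weights. It needs no eigenvalue gap, and it compares exactly $k$ eigenvalues with exactly $k$ eigenvalues.
\end{enumerate}

Section \ref{sec:related} reviews earlier work. Section \ref{sec:prelim} gives the definitions, the main theorem and a first example. Section \ref{sec:bounds} proves the two bounds and describes the algorithm, and section \ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Two lines of research are close to our problem.

\subsection{Weighted Laplacian and Spectral Coarsening}

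Laplacians with vertex weights appear in \cite{chung}, and multilevel algorithms for weighted cuts in \cite{dhillon,xfl}. Loukas and Vandergheynst \cite{lv} and Loukas \cite{loukas} gave sufficient conditions for a coarsening to preserve the first $k$ eigenvalues and eigenvectors. Loukas also bounded the error on a given graph from below by a $k$-means cost \cite[Proposition 3.1]{loukas}, and Jin, Loukas and JaJa \cite{jin} related a spectral distance to such a cost. Cai, Wang and Wang \cite{cai} evaluated coarsenings by the relative error of the eigenvalues of the doubly-weighted Laplacian, and reduced this error by learning new edge weights. These results do not determine how many supernodes a given accuracy requires. To our knowledge, no matching worst-case bounds were known for any constant factor.

\subsection{Cheeger Inequalities and Dimension Reduction}

With exactly $k$ supernodes, the relaxed value on the coarsened graph is the weighted cut of the partition itself. This end of the problem belongs to the theory of higher-order Cheeger inequalities \cite{lot,lrtv}; see \cite{li} for a recent sharp version. There a square-root loss in the eigenvalues is unavoidable. Approximation of a single eigenvector by a step function is central to \cite{kwok}. Noisy hypercubes and Gaussian graphs are the standard hard examples in this area \cite{lot,lrtv}, and we use the latter. The usual hypercontractive analysis \cite{odonnell} yields proposition \ref{prop:cube} below, but it does not give the factor $\log(k/\delta)$ in the exponent.

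We borrow several other ideas. Bounding conditional means by entropy underlies the proof of Chang's inequality in \cite{imr}, and reading a dimension from estimation errors across scales is the idea of MMSE dimension \cite{wv}. Random and radial projections of the spectral embedding are used in \cite{lot}. Merging variables whose projected vectors round to the same point is due to Raghavendra and Steurer \cite{rs}, and sketches of tensor powers are studied in \cite{ahle}. The last step of lemma \ref{lem:sketch} adapts the head--tail analysis of projection-cost preserving sketches by Cohen et al.\ \cite{cohen}. The matrix inequality of Bandeira, Boedihardjo and van Handel \cite{bbvh} lets us avoid logarithmic losses.

\section{Weighted Laplacian of a Coarsened Graph}\label{sec:prelim}

In this section, we fix the notation, recall two known results and state the main theorem.

\subsection{Some Definitions and Lemmas}

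For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Frobenius and nuclear norms. Projections are orthogonal. Unless stated otherwise, $C$ is an absolute constant, and $C_p,C_\ell$ depend only on their subscripts. Their values may change from line to line.

\begin{definition}[Doubly-weighted graph]
A graph $G=(V,M,W)$ is finite and connected. It has symmetric edge weights $W_{xy}\ge0$, with loops allowed, and positive vertex weights $M=\mathrm{diag}\{m_x\}$. Its degrees are $d_x=\sum_yW_{xy}$, and $D=\mathrm{diag}\{d_x\}$. We assume $d_x\le m_x$. The weighted Laplacian is
\[
L_M=M^{-1/2}(D-W)M^{-1/2},
\]
and $\Lambda_k(G)$ is the sum of its $k$ smallest eigenvalues, for $k\le|V|$.
\end{definition}

The normalized cut corresponds to $M=D$. Any other vertex weights satisfy $d_x\le m_x$ after multiplication by a constant. This normalization gives $0\preceq L_M\preceq2I$.

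\begin{definition}[Coarsening]
For a partition $\pi$ of $V$, the graph $G/\pi$ has the parts of $\pi$ as its vertices, called supernodes. Its weights are $m_P=\sum_{x\in P}m_x$ and $W_{PP'}=\sum_{x\in P,y\in P'}W_{xy}$. We call $\pi$ an $\alpha$-coarsening if $|\pi|\ge k$ and $\Lambda_k(G/\pi)\le\alpha\Lambda_k(G)$.
\end{definition}

As in \cite{xfl}, supernodes are arbitrary vertex sets. For a vector-valued function $F$ on $V$, let $Z_F$ be the matrix with columns $\sqrt{m_x}F(x)$, and let $K_F=Z_F^\top Z_F$. Put
\[
\|F\|_M^2=\sum_xm_x|F(x)|^2=\tr K_F,\qquad
\En(F)=\frac12\sum_{x,y}W_{xy}|F(x)-F(y)|^2=\tr(L_MK_F).
\]
We call $F:V\to\R^k$ \textit{isotropic} if $\sum_xm_xF(x)F(x)^\top=I$, that is, if its coordinates are orthonormal.

\begin{lemma}\label{lem:kyfan}
If $|\pi|\ge k$, then $\Lambda_k(G/\pi)$ is the minimum of $\En(F)$ over all isotropic $F:V\to\R^k$ that are constant on each supernode.
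\end{lemma}
\begin{proof}
Lifting functions from $G/\pi$ to $G$ preserves inner products and energy. Apply Ky Fan's minimum principle on $G/\pi$.
\end{proof}

\begin{lemma}[\cite{bbvh}]\label{lem:bbvh}
Let $Y$ be a real matrix with centered, jointly Gaussian entries and at most $n_0\ge2$ rows and columns. Put
\[
\sigma(Y)^2=\max\{\|\E Y^\top Y\|,\|\E YY^\top\|\},\qquad
v(Y)^2=\sup_{\|S\|_2\le1}\E(\tr S^\top Y)^2 .
\]
Then $(\E\|Y\|^4)^{1/4}\le C\big(\sigma(Y)+v(Y)\ln^{3/2}n_0\big)$.
\end{lemma}

For $\E\|Y\|$, this is Corollary 2.2 with Lemma 2.5 and Remark 2.6 of \cite{bbvh}. The fourth moment follows from the Gaussian Kahane--Khintchine inequality.

\subsection{Main Theorem and a First Example}

Let $N_k(\alpha,\delta)$ be the least $N$ such that every graph with $\Lambda_k(G)\ge\delta$ has an $\alpha$-coarsening with at most $N$ supernodes.

\begin{theorem}\label{thm:main}
Let $\ell\ge1$ be an integer and let $\ell<\alpha<\ell+1$. There are $c_\alpha,C_\alpha>0$ such that, for all $k\ge2$ and $0<\delta\le1$,
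\[
(k/\delta)^{c_\alpha k^{1/\ell}}\le N_k(\alpha,\delta)\le(k/\delta)^{C_\alpha k^{1/\ell}}.
\]
The lower bound holds already for graphs with $M=D$.
\end{theorem}

The power $k^{1/\ell}$ can be seen on an unweighted graph by a short standard argument.

\begin{proposition}\label{prop:cube}
Let $G$ be the hypercube $\{0,1\}^{k-1}$ with $M=D$, so that $\Lambda_k(G)=2$. For every integer $\ell\ge1$ and every partition $\pi$ into $N\ge k$ parts,
\[
\Lambda_k(G/\pi)\ge(\ell+1)\Big(1-\frac{4(\log_2N)^\ell}{k}\Big)\Lambda_k(G).
\]
\end{proposition}
\begin{proof}
Work in $L^2(\mu)$ for the uniform probability measure $\mu$, and let $\Pi$ project onto Fourier degrees at most $\ell$. Hypercontractivity gives $\|\Pi\mathbf 1_P\|^2\le\rho^{-\ell}\mu(P)^{2/(1+\rho)}$ for $0<\rho\le1$ \cite[Chapter 9]{odonnell}. If $f_1,\dots,f_k$ are orthonormal and constant on supernodes, then
\[
\sum_i\|\Pi f_i\|^2\le\sum_{P\in\pi}\frac{\|\Pi\mathbf 1_P\|^2}{\mu(P)}
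\le\rho^{-\ell}\sum_{P\in\pi}\mu(P)^{\frac{1-\rho}{1+\rho}}\le\rho^{-\ell}N^{2\rho}.
\]
For $\rho=1/\log_2N$, the right side is $4(\log_2N)^\ell$. The rest of the total weight $k$ lies on eigenvalues at least $2(\ell+1)/(k-1)$. Apply lemma \ref{lem:kyfan}.
\end{proof}

\section{Two Matching Bounds}\label{sec:bounds}

We first prove the lower bound of theorem \ref{thm:main}. We then prove the upper bound and state the algorithm that it yields.

\subsection{Lower Bound on the Number of Supernodes}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. Let $X,X'$ be standard Gaussian vectors with correlation $1-\tau$, where $0<\tau\le1$. For $F\in L^2(\gamma;\R^k)$, write $F=\sum_{j\ge0}F_j$ for its decomposition by Hermite degree, and put $w_j=\E|F_j(X)|^2$. Then
\begin{equation}\label{eq:energy}
\En_\tau(F):=\tfrac12\E|F(X)-F(X')|^2=\sum_j\big(1-(1-\tau)^j\big)w_j .
\end{equation}
Here $F$ is isotropic if $\E F(X)F(X)^\top=I$. In that case $\sum_j\E F_jF_j^\top=I$, so $\sum_jw_j=k$ and $w_0\le1$.

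We also use the addition formula for Hermite polynomials. Suppose $X=\sqrt{1-t}\,x+\sqrt t\,g$ with $x,g$ independent and standard. Then $F_j(X)$ is an orthogonal sum, over $0\le b\le j$, of components of degree $j-b$ in $x$ and degree $b$ in $g$. Their squared norms are
\begin{equation}\label{eq:addition}
\binom jb t^b(1-t)^{j-b}w_j .
\end{equation}

The main step is the following inequality.

\begin{theorem}\label{thm:hermite}
For every integer $\ell\ge1$ and every $\varepsilon>0$ there are $c,\tau_0>0$ with the following property. Let $\tau\le\tau_0$ and let $q\ge0$ be an integer. Suppose that $F:\R^n\to\R^k$ is isotropic, takes at most $\tau^{-c(q+1)}$ values, and satisfies $\En_\tau(F)\le(\ell+1)\tau k$. Then
\[
w_p\le q^p+\varepsilon k\qquad\text{for }1\le p\le\ell .
\]
\end{theorem}

We show first that a smoothed Jacobian of $F$ is close to having rank $q$. We then transfer this property to the slices of the degree-$p$ Hermite tensor, and deduce that the tensor nearly takes its values in $q^p$ dimensions. Closeness to low rank is measured by the norm
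\[
\nu(B)=\inf\Big\{\frac{\|B_1\|_1}{\sqrt{q+1}}+\|B_2\|_2:\ B=B_1+B_2\Big\}\le\|B\|_2 .
\]

\subsubsection{A scale with a low-rank Jacobian}

For bounded $F$, let $J_t(u)$ be the $k\times n$ Jacobian of the smooth map $u\mapsto\E F(u+\sqrt t\,g)$, where $g\sim\gamma$.

\begin{lemma}\label{lem:scale}
Let $\tau\le1/2$ and $L=\lfloor\log_2(1/\tau)\rfloor$. Suppose that $F$ takes at most $N$ values and $\En_\tau(F)\le a\tau k$. Then there is $t\in[\tau,1/2]$ such that, for $U\sim\mathcal N(0,(1-t)I)$,
\[
\E\|J_t(U)\|_2^2\le ak,\qquad
\E\nu(J_t(U))\le\sqrt{ak}\left(\sqrt{\frac{4\ln N}{(q+1)L}}+\sqrt{\frac8L}\right).
\]
\end{lemma}
\begin{proof}
Write $X=\sum_{j\ge1}2^{-j/2}\xi_j$ with independent standard Gaussian vectors $\xi_j$. For $1\le i\le L$, put
\[
t_i=2^{-i},\qquad U_i=\sum_{j\le i}2^{-j/2}\xi_j,\qquad g_i=\frac{X-U_i}{\sqrt{t_i}},\qquad J_i=J_{t_i}(U_i).
\]
Let $\mathcal F_i$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_i$, and let $\mathcal G_i$ be generated by $\mathcal F_i$ and $F(X)$. The vector $g_i$ is standard Gaussian and independent of $\mathcal F_i$. Put $\hat g_i=\E[g_i\mid\mathcal G_i]$.

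The vector $\xi_{i+1}-g_i/\sqrt2$ is independent of $(\xi_1,\dots,\xi_i,g_i)$, so $\E[\xi_{i+1}\mid\mathcal G_i]=\hat g_i/\sqrt2$. A distribution with mean $b$ has relative entropy at least $|b|^2/2$ with respect to $\gamma$. Hence the mutual information between $F(X)$ and $\xi_{i+1}$, given $\mathcal F_i$, is at least $\E|\hat g_i|^2/4$. Since $F(X)$ has entropy at most $\ln N$, the chain rule gives
\begin{equation}\label{eq:info}
\sum_{i=1}^L\E|\hat g_i|^2\le4\ln N .
\end{equation}

Conditionally on $\mathcal F_i$, expand in Hermite polynomials of $g_i$:
\begin{equation}\label{eq:affine}
F(X)=\E[F(X)\mid\mathcal F_i]+\sqrt{t_i}\,J_ig_i+r_i ,
\end{equation}
where $r_i$ collects the degrees at least two. By \eqref{eq:addition},
\[
\E\|J_i\|_2^2=\sum_{j\ge1}j(1-t_i)^{j-1}w_j,\qquad
\E|r_i|^2\le\sum_j\min\{1,j^2t_i^2\}\,w_j .
\]
Since $t_i\ge\tau$ and $j\tau(1-\tau)^{j-1}\le1-(1-\tau)^j$, we have $\E\|J_i\|_2^2\le ak$ for every $i$. Summing geometric series gives
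\[
\sum_{i=1}^L\min\{1/t_i,\,j^2t_i\}\le4\min\{j,1/\tau\}\le\frac8\tau\big(1-(1-\tau)^j\big),
\]
and therefore
\begin{equation}\label{eq:resid}
\sum_{i=1}^L\E|r_i|^2/t_i\le8ak .
\end{equation}

Subtract from \eqref{eq:affine} its conditional expectation given $\mathcal G_i$. The left side vanishes, so
\[
\sqrt{t_i}\,J_i(g_i-\hat g_i)=\E[r_i\mid\mathcal G_i]-r_i .
\]
Let $Q_i=\E[\hat g_i\hat g_i^\top\mid\mathcal F_i]$. Given $\mathcal F_i$, the covariance of $g_i-\hat g_i$ is $I-Q_i$. Thus $0\preceq Q_i\preceq I$ and
\[
\E\|J_i(I-Q_i)\|_2^2\le\E\tr\big(J_i(I-Q_i)J_i^\top\big)\le\E|r_i|^2/t_i .
\]
Also $\|J_iQ_i\|_1\le\|J_i\|_2\sqrt{\tr Q_i}$. The decomposition $J_i=J_iQ_i+J_i(I-Q_i)$ now gives
\[
\E\nu(J_i)\le\sqrt{\frac{ak\,\E|\hat g_i|^2}{q+1}}+\sqrt{\frac{\E|r_i|^2}{t_i}} .
\]
Average over $i$, and use \eqref{eq:info}, \eqref{eq:resid} and the concavity of the square root.
\end{proof}

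\subsubsection{From the Jacobian to the Hermite tensor}

Fix $p\ge1$. The derivative $T=\nabla^pF_p$ is a constant symmetric $p$-linear map $(\R^n)^p\to\R^k$. It is also the $p$-th derivative of $y\mapsto\E F(y+X)$ at zero. For independent standard Gaussian vectors $x_1,\dots,x_p$, orthogonality of Hermite polynomials gives
\begin{equation}\label{eq:sigma}
\Sigma:=\E\,T(x_1,\dots,x_p)T(x_1,\dots,x_p)^\top=p!\,\E F_pF_p^\top .
\end{equation}
Let $B=B(x_2,\dots,x_p)$ be the random $k\times n$ matrix of the linear map $T(\cdot,x_2,\dots,x_p)$.

\begin{lemma}\label{lem:slice}
Let $0<t\le1/2$, $U\sim\mathcal N(0,(1-t)I)$ and $0<s\le(2p)^{-1/2}$. Then
\[
\E\nu(B)\le s^{1-p}\,\E\nu(J_t(U))+(2p)^{(p+1)/2}s^2\big(\E\|J_t(U)\|_2^2\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $U=s(x_2+\dots+x_p)+z$, where $z$ is an independent centered Gaussian vector with covariance $(1-t-(p-1)s^2)I$. With independent uniform signs $\epsilon_j$, put
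\[
\Phi(x_2,\dots,x_p)=\E_{\epsilon,z}\big[\epsilon_2\cdots\epsilon_p\,J_t\big(s(\epsilon_2x_2+\dots+\epsilon_px_p)+z\big)\big].
\]
Since $\nu$ is a norm, $\E\nu(\Phi)\le\E\nu(J_t(U))$.

In the Hermite expansion of $J_t(U)$ in $(x_2,\dots,x_p,z)$, the function $\Phi$ consists of the terms of degree zero in $z$ and odd degree in every $x_j$. The terms of degree one in every $x_j$ add up to
\[
s^{p-1}\,\E[\nabla^{p-1}J_t(U)](x_2,\dots,x_p)=s^{p-1}B .
\]
All other terms of $\Phi$ have total degree at least $p+1$. By \eqref{eq:addition}, averaging over $z$ multiplies the squared norm of the degree-$j$ component of $J_t(U)$ by $((p-1)s^2/(1-t))^j\le(2ps^2)^j$. Hence
\[
\E\|\Phi-s^{p-1}B\|_2^2\le(2ps^2)^{p+1}\,\E\|J_t(U)\|_2^2 .
\]
The claim follows from the triangle inequality and $\nu\le\|\cdot\|_2$.
\end{proof}

\begin{lemma}\label{lem:tensor}
We have $\tr\Sigma\le q^p\|\Sigma\|+C_p(\E\nu(B))^{1/2}(\tr\Sigma)^{3/4}$.
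\end{lemma}
\begin{proof}
Let $\mu$ be the empirical probability measure of $q$ independent standard Gaussian vectors, with $\mu=0$ if $q=0$. Put $S=\int yy^\top d\mu(y)$. We first show that every fixed $k\times n$ matrix $A$ satisfies
\begin{equation}\label{eq:sample}
\E\|A(I-S)A^\top\|_1\le2\|A\|_2\,\nu(A).
\end{equation}
For a unit vector $v$ and $q\ge1$,
\[
\E|A(I-S)v|^2=\frac{\|A\|_2^2+|Av|^2}{q}\le\frac{4\|A\|_2^2}{q+1},
\]
and the final bound also holds for $q=0$. Write $A=A_1+A_2$. The singular value decomposition of $A_1$ gives
\[
\E\|A(I-S)A_1^\top\|_1\le2\|A\|_2\|A_1\|_1/\sqrt{q+1}.
\]
With $y\sim\gamma$, the triangle inequality gives
\[
\E\|A(I-S)A_2^\top\|_1\le\|A\|_2\|A_2\|_2+\E\big[|Ay|\,|A_2y|\big]\le2\|A\|_2\|A_2\|_2 .
\]
This proves \eqref{eq:sample}.

Now take independent copies $(\mu_j,S_j)$ of $(\mu,S)$, and replace $\gamma$ by a sample in one argument at a time:
\[
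\Sigma_j=\int T(x)T(x)^\top\,d\mu_1(x_1)\cdots d\mu_j(x_j)\,d\gamma(x_{j+1})\cdots d\gamma(x_p).
\]
Then $\Sigma_0=\Sigma$, and $\Sigma_p$ has rank at most $q^p$. By the symmetry of $T$, the difference $\Sigma_{j-1}-\Sigma_j$ is the integral of $B(I-S_j)B^\top$, with $B$ evaluated at the other $p-1$ arguments. Since $\E\mu_i\le\gamma$ as measures, \eqref{eq:sample} gives
\[
\E\|\Sigma-\Sigma_p\|_1\le2p\,\E\big[\|B\|_2\,\nu(B)\big]
\le2p\,(\E\nu(B))^{1/2}(\E\|B\|_2^3)^{1/2}.
\]
The last step uses Cauchy--Schwarz and $\nu(B)\le\|B\|_2$. The quantity $\|B\|_2^2$ is a Gaussian polynomial of degree at most $2p-2$ with mean $\tr\Sigma$. Moments of such polynomials are equivalent with constants depending only on the degree, so $\E\|B\|_2^3\le C_p(\tr\Sigma)^{3/2}$.

Finally, let $\Pi$ project onto the range of $\Sigma_p$. Then
\[
\tr\Sigma=\tr(\Pi\Sigma)+\tr\big((I-\Pi)(\Sigma-\Sigma_p)\big)\le q^p\|\Sigma\|+\|\Sigma-\Sigma_p\|_1 .
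\]
Take expectations.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:hermite}]
By \eqref{eq:sigma} and isotropy, $\|\Sigma\|\le p!$ and $\tr\Sigma=p!\,w_p\le p!\,k$. Lemma \ref{lem:tensor} gives
\[
w_p\le q^p+C_\ell\,k\,\big(\E\nu(B)/\sqrt k\big)^{1/2}.
\]
Apply lemma \ref{lem:scale} with $a=\ell+1$. The number $N$ of values satisfies $\ln N\le c(q+1)\ln(1/\tau)\le2c(q+1)L$. By lemma \ref{lem:slice}, for every $0<s\le(2\ell)^{-1/2}$,
\[
\E\nu(B)/\sqrt k\le C_\ell\big(s^{1-\ell}(\sqrt c+L^{-1/2})+s^2\big).
\]
The right side can be made arbitrarily small by choosing first $s$, and then $c$ and $\tau_0$. The choices depend only on $\ell$ and $\varepsilon$.
\end{proof}

\subsubsection{The finite graph}

\begin{proof}[Proof of the lower bound in theorem \ref{thm:main}]
Choose $0<\varepsilon<1/(4\ell)$ with
\begin{equation}\label{eq:eps}
\alpha(1+\varepsilon)<(\ell+1)(1-\varepsilon)(1-4\ell\varepsilon).
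\end{equation}
Take $c,\tau_0$ from theorem \ref{thm:hermite}. Decrease $\tau_0$ so that $\tau_0\le1/2$ and $1-(1-\tau)^{\ell+1}\ge(1-\varepsilon)(\ell+1)\tau$ for $\tau\le\tau_0$.

Put $n=k-1$ and $\tau=\delta/(k-1)$. The vertices of $G$ are the cells of a finite partition of $\R^n$ into at least $k$ Borel sets of positive measure. The weights are
\[
m_P=\gamma(P),\qquad W_{PP'}=\Pr[X\in P,\ X'\in P'] .
\]
All weights are positive, and $M=D$. Functions on $G$ are step functions on $\R^n$, with the inner product of $L^2(\gamma)$ and the energy $\En_\tau$. Since $w_0\le1$ for isotropic maps, \eqref{eq:energy} gives $\Lambda_k(G)\ge(k-1)\tau=\delta$. The isotropic map $x\mapsto(1,x)$ has energy exactly $\delta$. Step functions are dense in $L^2(\gamma)$ and $\En_\tau$ is continuous there. By approximating this map and orthonormalizing, we can therefore choose the cells so that
\[
\delta\le\Lambda_k(G)\le(1+\varepsilon)\delta .
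\]

Let $\pi$ be an $\alpha$-coarsening of $G$. By lemma \ref{lem:kyfan}, there is an isotropic $F:\R^n\to\R^k$ with at most $|\pi|$ values and
\[
\En_\tau(F)\le\alpha(1+\varepsilon)\delta\le(\ell+1)\tau k .
\]
Suppose first that $\tau\le\tau_0$, and put $q=\lfloor(\varepsilon k)^{1/\ell}\rfloor$. If $|\pi|\le\tau^{-c(q+1)}$, then theorem \ref{thm:hermite} gives $w_p\le2\varepsilon k$ for $1\le p\le\ell$. Hence
\[
\sum_{j>\ell}w_j\ge k-1-2\ell\varepsilon k\ge(1-4\ell\varepsilon)(k-1).
\]
By \eqref{eq:energy}, this forces $\En_\tau(F)\ge(\ell+1)(1-\varepsilon)(1-4\ell\varepsilon)\delta$, contradicting \eqref{eq:eps}. Since $k/\delta\le2/\tau\le\tau^{-2}$, we conclude that
\[
|\pi|>\tau^{-c(q+1)}\ge(k/\delta)^{\frac c2(\varepsilon k)^{1/\ell}} .
\]
If $\tau>\tau_0$, then $k\le k/\delta\le2/\tau_0$. In this case the bound follows from $|\pi|\ge2$ once $c_\alpha$ is small enough.
\end{proof}

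\subsection{Upper Bound on the Number of Supernodes}

On a general graph, we replace polynomials of degree $\ell$ by a tensor product of $\ell$ random projections of the spectral embedding. Each value of the resulting map is described by $O(k^{1/\ell})$ real numbers, so it can be rounded cheaply. The map is not isotropic, but the following weaker property is enough to recover exactly $k$ orthonormal functions.

\begin{definition}[Spread]
A positive semidefinite matrix $K$ is $\theta$-spread if
\[
\tr\big((I-Q)K\big)\ge\theta(k-j)
\]
for every $0\le j<k$ and every projection $Q$ of rank $j$. A map $H$ on $V$ is $\theta$-spread if $K_H$ is.
\end{definition}

\subsubsection{One random projection}

Fix an isotropic $F=(f_1,\dots,f_k)$ with $\En(F)=\Lambda_k(G)$ and $f_1$ constant. Then $F(x)\ne0$ for all $x$. For a map $\psi:V\to\R^b$ whose values are unit vectors, put
\[
R(\psi)=\Big\|\sum_xm_x|F(x)|^2\,\psi(x)\psi(x)^\top\Big\| .
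\]
The next lemma shows that, after tensoring with $\psi$, we can project $F$ to about $R(\psi)$ dimensions.

\begin{lemma}\label{lem:sketch}
Let $\Gamma$ be a $q\times k$ matrix with independent $\mathcal N(0,1/q)$ entries, where $q\ge1$. Put
\[
H(x)=\Gamma F(x)\otimes\psi(x),\qquad \beta^2=\frac{R(\psi)+\ln^3(3bkq)}{q}.
\]
\begin{enumerate}
\item[(a)] $\E\|K_H\|\le C(1+\beta^2)$.
\item[(b)] Let $0<\eta<1/10$. With probability at least $1-C\beta/\eta$, the map $H$ is $(1-10\eta)$-spread and $\|H\|_M^2\le2k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A_i$ be the matrix with columns $\sqrt{m_x}f_i(x)\psi(x)$. Write $R=R(\psi)$ and $K_0=\sum_iA_i^\top A_i$. Then
\[
\tr(A_i^\top A_j)=\mathbf 1_{i=j},\qquad \Big\|\sum_iA_iA_i^\top\Big\|=R,\qquad \tr K_0=k,\qquad 0\preceq K_0\preceq I .
\]
For the last inequality, let $\Psi$ be the Gram matrix of the vectors $\psi(x)$. It has unit diagonal, and $K_F$ is a projection. Thus the entrywise product $(I-K_F)\circ\Psi=I-K_0$ is positive semidefinite.

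The matrix $Z=Z_H$ is a vertical stack of independent blocks $X_a/\sqrt q$ for $1\le a\le q$. Here $X_a=\sum_ig_{ai}A_i$ with independent standard Gaussian $g_{ai}$. We have
\[
\E Z^\top Z=K_0,\qquad\|\E ZZ^\top\|=R/q,\qquad v(Z)^2=1/q,
\]
and likewise $\sigma(X_a)^2\le\max\{1,R\}$ and $v(X_a)=1$. The rows of all the $A_i$ span at most $bk$ dimensions. After restricting to this span, we can use lemma \ref{lem:bbvh} with $n_0=3bkq$ throughout the proof. It gives
\begin{equation}\label{eq:norms}
\E\|Z\|^2\le C(1+\beta^2),\qquad(\E\|X_a\|^4)^{1/2}\le Cq\beta^2 .
\end{equation}
This proves (a).

For (b), we may assume $\beta\le1$. Put $\Delta=K_H-K_0$, and let $Z'$ be an independent copy of $Z$. The pair $(Z+Z',Z-Z')/\sqrt2$ has the same law as $(Z,Z')$. Hence, by Jensen's inequality,
\[
\E\|\Delta\|\le\E\|Z^\top Z-Z'^\top Z'\|\le2\,\E\|Z^\top Z'\| .
\]
Conditionally on $Z$, the matrix $Y=Z^\top Z'=q^{-1}\sum_{a,i}g'_{ai}X_a^\top A_i$ is Gaussian. Writing $\E'$ for the conditional expectation, we have
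\[
\|\E'YY^\top\|\le\frac{R\|Z\|^2}{q},\qquad
\|\E'Y^\top Y\|\le\frac1{q^2}\sum_a\|X_a\|^2,\qquad
v(Y)^2\le\frac{\|Z\|^2}{q}.
\]
Lemma \ref{lem:bbvh} and \eqref{eq:norms} give $\E\|\Delta\|\le C\beta$.

Let $\Pi$ project onto the eigenspaces of $K_0$ with eigenvalue at least $1/2$. Put $\Pi'=I-\Pi$ and $t=\tr(K_0\Pi')$. Then $\E\|X_1\Pi'\|_2^2=t$, and $\E\|X_1\Pi'\|_2^4\le3t^2$ because $X_1$ is Gaussian. Since $\Delta$ is an average of $q$ independent centered matrices,
\[
\E\|\Delta\Pi'\|_2^2\le\frac1q\E\big[\|X_1\|^2\|X_1\Pi'\|_2^2\big]\le C\beta^2t,\qquad
\E(\tr\Delta\Pi')^2\le\frac{3t^2}q\le3\beta^2t^2 .
\]
By Markov's inequality, with probability at least $1-C\beta/\eta$,
\begin{equation}\label{eq:event}
\|\Delta\|\le\eta,\qquad\|\Delta\Pi'\|_2\le\eta\sqrt t,\qquad|\tr\Delta\Pi'|\le\eta t .
\end{equation}

Assume \eqref{eq:event}. Let $Q$ be any projection of rank $j<k$, and put $P=I-Q$ and $s=\tr(PK_0)$. Since $K_0\preceq I$, we have $s\ge k-j$. The inequalities $\Pi\preceq2K_0$ and $\Pi'\preceq2(I-K_0)$ give
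\[
\|P\Pi\|_2^2=\tr(P\Pi)\le2s,\qquad\tr(Q\Pi')\le2(j-k+s)\le2s .
\]
Also $t=\tr(PK_0\Pi')+\tr(QK_0\Pi')\le s+\frac12\tr(Q\Pi')\le2s$. Now expand
\[
\tr(P\Delta)=\tr(\Pi P\Pi\Delta)+2\tr(P\Pi\Delta\Pi')+\tr(\Delta\Pi')-\tr(\Pi'Q\Pi'\Delta).
\]
By \eqref{eq:event}, the four terms have absolute values at most $2\eta s$, $4\eta s$, $2\eta s$ and $2\eta s$. Thus $|\tr(PK_H)-s|\le10\eta s$, which proves that $H$ is $(1-10\eta)$-spread. The case $Q=0$ gives $\|H\|_M^2\le2k$.
\end{proof}

\subsubsection{A tensor product of projections}

Each projection reduces $R(\psi)$ by a factor of order $q$ and adds about $\Lambda_k(G)$ to the energy. This is the source of the integer thresholds in the upper bound.

\begin{lemma}\label{lem:product}
For every integer $\ell\ge1$ and every $0<\varepsilon<1$ there is $C_*=C_*(\ell,\varepsilon)$ with the following property. For $q=\lceil C_*k^{1/\ell}\rceil$, there is a $(1-\varepsilon)$-spread map $H:V\to(\R^q)^{\otimes\ell}$ whose values are nonzero pure tensors, such that
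\[
\|H\|_M^2\le2k,\qquad\En(H)\le(1+\varepsilon)\,\ell\,\Lambda_k(G).
\]
\end{lemma}
\begin{proof}
Take independent copies $\Gamma_1,\dots,\Gamma_\ell$ of $\Gamma$. Starting from the scalar function $\psi_0=1$, define
\[
H_j(x)=\Gamma_jF(x)\otimes\psi_{j-1}(x),\qquad\psi_j(x)=\frac{H_j(x)}{|H_j(x)|},\qquad H=H_\ell .
\]
Almost surely, all denominators are nonzero.

We first bound $R_j=R(\psi_j)$, starting from $R_0=k$. Call $x$ bad at step $j$ if $|\Gamma_jF(x)|<|F(x)|/2$. By the Chernoff bound for $\chi^2_q$, this has probability at most $e^{-q/4}$. Since $|H_j(x)|=|\Gamma_jF(x)|$,
\[
R_j\le4\|K_{H_j}\|+\sum_{x\text{ bad}}m_x|F(x)|^2 .
\]
For large $C_*$ we have $k\le q^\ell$, $ke^{-q/4}\le1$ and $\ln^3(3q^{2\ell})\le q$. Lemma \ref{lem:sketch}(a), applied conditionally on $\psi_{j-1}$, then gives $\E R_j\le C(1+\E R_{j-1}/q)$. Therefore $\E R_{\ell-1}\le C_\ell(1+k/q^{\ell-1})$. The parameter $\beta$ of the last step satisfies
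\[
\E\beta^2\le C_\ell\Big(\frac{k}{q^\ell}+\frac{\ln^3(3q^{2\ell})}q\Big),
\]
which tends to zero as $C_*\to\infty$, uniformly in $k$. Apply lemma \ref{lem:sketch}(b) with $\eta=\varepsilon/10$. For large $C_*$, with probability at least $1-\varepsilon/8$, the map $H$ is $(1-\varepsilon)$-spread and $\|H\|_M^2\le2k$.

We next bound the energy. Write $\hat a=a/|a|$. For nonzero vectors $a,b$,
\begin{equation}\label{eq:polar}
|a|\,|b|\,|\hat a-\hat b|^2=|a-b|^2-(|a|-|b|)^2\le|a-b|^2 .
\end{equation}
Fix $x,y\in V$, and let $u,v$ be the unit vectors in the directions of $F(x),F(y)$. Put $a=\Gamma u$, $b=\Gamma v$ and $\omega=\E\langle\hat a,\hat b\rangle\in[-1,1]$. By \eqref{eq:polar} and Cauchy--Schwarz, for $q>4$,
\[
2(1-\omega)=\E|\hat a-\hat b|^2\le(\E|a-b|^4)^{1/2}(\E|a|^{-4})^{1/2}=\kappa_q|u-v|^2,
\qquad\kappa_q^2=\frac{q(q+2)}{(q-2)(q-4)} .
\]
We have $0\le1-\omega^{\ell-1}\le(\ell-1)(1-\omega)$. Using the independence of the $\Gamma_j$ and then \eqref{eq:polar}, we get
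\begin{align*}
\E|H(x)-H(y)|^2&=|F(x)-F(y)|^2+2\langle F(x),F(y)\rangle(1-\omega^{\ell-1})\\
&\le|F(x)-F(y)|^2+(\ell-1)\kappa_q|F(x)|\,|F(y)|\,|u-v|^2\\
&\le\ell\kappa_q|F(x)-F(y)|^2 .
\end{align*}
For large $C_*$ we have $\kappa_q\le1+\varepsilon/2$. By Markov's inequality, $\En(H)\le(1+\varepsilon)\ell\Lambda_k(G)$ with probability at least $\varepsilon/4$. All the conclusions therefore hold together with probability at least $\varepsilon/8$.
\end{proof}

\subsubsection{Rounding to supernodes}

The lengths $|H(x)|$ may range over arbitrarily many scales. We divide the scales into windows and show that at most $k$ windows are needed.

\begin{lemma}\label{lem:round}
There is a constant $C_\ell\ge1$ with the following property. Let $H:V\to(\R^q)^{\otimes\ell}$ be $\theta$-spread, with nonzero pure tensors as values and $\|H\|_M^2\le2k$. If $0<h\le1/2$ and $C_\ell hk<\theta$, then there is a partition $\pi$ with
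\[
k\le|\pi|\le k(9/h)^{\ell q+4},\qquad
\Lambda_k(G/\pi)\le\frac{\En(H)+C_\ell hk}{\theta-C_\ell hk}.
\]
\end{lemma}
\begin{proof}
Write $H(x)=r_x\,u_1(x)\otimes\dots\otimes u_\ell(x)$ with $r_x>0$ and unit vectors $u_j(x)$. Round $r_x$ down to an integer power of $1+h$. Round every coordinate of every $u_j(x)$ towards zero to a multiple of $h/\sqrt q$. This moves $H(x)$ by at most $(\ell+1)hr_x$ and does not increase its length. By comparing volumes, the unit ball contains at most $(9/h)^q$ points of the grid $(h/\sqrt q)\mathbb Z^q$.

Call $\lfloor\log_{1/h}r_x\rfloor$ the level of $x$, and put $b=\lceil h^{-2}\rceil$. Some residue class of levels modulo $b$ carries at most an $h^2$ fraction of $\sum_xm_xr_x^2$. Set the rounded map to zero on this class, and call the result $H'$. The remaining levels form runs of $b-1$ consecutive integers. The vertices whose levels lie in one run form a \textit{window}. On each window, $H'$ takes at most
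\begin{equation}\label{eq:count}
(9/h)^{\ell q}\Big(2+\frac{b\ln(1/h)}{\ln(1+h)}\Big)\le5h^{-4}(9/h)^{\ell q}
\end{equation}
values. We have $\|H'-H\|_M\le(\ell+2)h\|H\|_M$, and so
\[
\|K_{H'}-K_H\|_1\le\|H'-H\|_M\big(\|H'\|_M+\|H\|_M\big)\le4(\ell+2)hk .
\]
Thus $K_{H'}$ is $\theta'$-spread for $\theta'=\theta-4(\ell+2)hk$, and $\En(H')\le\En(H)+8(\ell+2)hk$. We take $C_\ell=8\ell+20$, so that $\theta'>0$.

Let $K$ be obtained from $K_{H'}$ by setting to zero all entries between different windows. It is the average of the conjugates of $K_{H'}$ by diagonal sign matrices that are constant on each window. Orthogonal conjugation and averaging preserve the spread condition, so $K$ is $\theta'$-spread. Vertices $x,y$ in different windows have levels differing by at least two, and hence $r_xr_y\le h(r_x^2+r_y^2)$. Since $d_x\le m_x$,
\[
\tr(L_MK)\le\En(H')+h\sum_{x,y}W_{xy}(r_x^2+r_y^2)\le\En(H')+4hk\le\En(H)+C_\ell hk .
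\]

Diagonalize $K$ block by block as $K=\sum_{i=1}^r\zeta_iv_iv_i^\top$. Here $\zeta_i>0$, the $v_i$ are orthonormal, and each $v_i$ is supported on one window. The spread condition forces $r\ge k$. Order the vectors so that $e_i=v_i^\top L_Mv_i$ is nondecreasing, and put $e_0=0$. Applying the spread condition to the span of $v_1,\dots,v_j$ gives $\sum_{i>j}\zeta_i\ge\theta'(k-j)$ for $j<k$. Summation by parts yields
\[
\tr(L_MK)=\sum_{j=0}^{r-1}(e_{j+1}-e_j)\sum_{i>j}\zeta_i\ge\theta'\sum_{i=1}^ke_i .
\]

The vectors $v_1,\dots,v_k$ use at most $k$ windows. Let $\pi$ divide each of these windows according to the value of $H'$, and put all other vertices in one supernode. By \eqref{eq:count}, $|\pi|\le k(9/h)^{\ell q+4}$. Each $v_i$ lies in the range of its block of $K$. Hence $M^{-1/2}v_i$ is a linear function of $H'(x)$ on its window and is zero elsewhere. These $k$ functions are orthonormal and constant on supernodes, and their total energy is $\sum_{i\le k}e_i$. In particular $|\pi|\ge k$, and lemma \ref{lem:kyfan} completes the proof.
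\end{proof}

\begin{proof}[Proof of the upper bound in theorem \ref{thm:main}]
Let $\Lambda_k(G)\ge\delta$. Choose $0<\varepsilon<1/2$ with $((1+\varepsilon)\ell+\varepsilon)/(1-2\varepsilon)\le\alpha$. Take $H$ from lemma \ref{lem:product}, and apply lemma \ref{lem:round} with $\theta=1-\varepsilon$ and $h=\varepsilon\delta/(C_\ell k)$. Then
\[
\Lambda_k(G/\pi)\le\frac{(1+\varepsilon)\ell\Lambda_k(G)+\varepsilon\delta}{1-2\varepsilon}\le\alpha\Lambda_k(G).
\]
Since $q=\lceil C_*k^{1/\ell}\rceil$ and $k/\delta\ge k\ge2$, we have $k(9/h)^{\ell q+4}\le(k/\delta)^{C_\alpha k^{1/\ell}}$.
\end{proof}

\subsubsection{Tensor coarsening algorithm}

Algorithm \ref{algo} summarizes the construction, with $\ell,\varepsilon,q,h$ chosen as above. For fixed $\alpha$, it uses eigendecompositions and polynomially many other operations on real numbers. One run succeeds with probability at least $\varepsilon/8$, and success can be tested by computing $\Lambda_k(G/\pi)$.

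\begin{algorithm}[htbp]
\caption{Tensor Coarsening}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $G,k,\alpha,\delta$ with $\Lambda_k(G)\ge\delta$
\ENSURE a partition $\pi$ that is an $\alpha$-coarsening with probability at least $\varepsilon/8$
\STATE Compute the first $k$ eigenvectors of $L_M$ and multiply them by $M^{-1/2}$ to obtain $F$
\STATE Draw $q\times k$ matrices $\Gamma_1,\dots,\Gamma_\ell$ with independent $\mathcal N(0,1/q)$ entries
\STATE $H(x)\gets\Gamma_\ell F(x)\otimes\bigotimes_{j<\ell}\big(\Gamma_jF(x)/|\Gamma_jF(x)|\big)$ for all $x\in V$
\STATE Round $H$ to $H'$, and form the windows and the matrix $K$ of lemma \ref{lem:round}
\STATE Among the block eigenvectors $v$ of $K$ with positive eigenvalue, select the $k$ with least $v^\top L_Mv$; report failure if there are fewer than $k$
\STATE In each selected window, merge vertices with equal $H'$; merge all remaining vertices into one supernode
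\RETURN the resulting partition $\pi$
\end{algorithmic}
\end{algorithm}

\section{Conclusion}\label{sec:conc}

We determined how far the equivalence between the weighted cut and the initial clustering problem extends to the relaxed problem. The discrete optimum can be preserved with $k$ supernodes. Preserving the relaxed optimum within a non-integer factor $\alpha$ takes $(k/\delta)^{\Theta(k^{1/\lfloor\alpha\rfloor})}$ supernodes in the worst case. A guarantee for the weighted spectral algorithm on coarsened graphs of size polynomial in $k/\delta$ must therefore use assumptions on the input, or an analysis that does not rely on preserving the relaxed value within a constant factor.

Our lower bound concerns the summed weights of \cite{xfl} and does not cover methods that choose new edge weights. Our upper bound controls the sum of the eigenvalues rather than each one, and its supernodes need not be connected. For an integer factor $\alpha=\ell\ge2$, theorem \ref{thm:main} and monotonicity in $\alpha$ place the power of $k$ between $1/\ell$ and $1/(\ell-1)$. We leave its value at these isolated points open.

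\end{document}
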